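# On the Universality and Hardness of Projective Weights in Two-Variable Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Logic Network (MLN) is projective if its marginals do not change with the domain size. Malhotra and Serafini showed that a quantifier-free two-variable MLN is projective exactly when its weights solve a system of equations, and proposed maximizing likelihood subject to that system. We determine how complicated the system can be. After exponentiation, the sets of projective weights of such MLNs with $d$ formulas are exactly the positive zero sets of integer polynomials that vanish at $(1,\dots,1)$ and have degree at most two in each variable. With auxiliary formulas the degree bound disappears, even if every formula is a clause with at most three literals (equality is allowed). Deciding whether given formulas admit non-zero projective weights is complete for the existential theory of the reals with summation. It is $\exists\mathbb R$-hard for three-literal clauses and takes polynomial time for two-literal clauses. When the formulas are part of the input, the best projective log-likelihood of a world of size $n$ is $\exists\mathbb R$-hard to approximate with error below $n^2/8$. A gap of order $n^2$ remains NP-hard if the equations need only hold up to a small constant factor.

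## 1 Introduction

Statistical relational models are usually trained on one domain and applied to others. Markov Logic Networks (MLNs) [14] can behave badly under such a change, because the probability of a query depends on how many other objects exist. Models free of this dependence are called *projective* [7,16].

Malhotra and Serafini [10] characterized the projective MLNs with two variables. Earlier conditions restricted the formulas. Theirs restricts the weights: certain sums $f_{ij}$, one for each pair of 1-types, must all be equal. They suggest adding these equations to maximum likelihood learning and passing the result to a standard optimizer, while noting that the constraints may be costly. This raises three questions. Do the solutions have a simple form? Can one tell from the formulas whether any solution exists besides the all-zero weights? Can the constrained optimum be computed efficiently?

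We answer the first question negatively, and the other two negatively unless $\mathrm P=\mathrm{NP}$. We describe exactly which sets of weights the criterion can cut out (Theorem 2). Clauses with at most three literals already reproduce every positive algebraic set over $\mathbb Q$ that contains the trivial solution (Theorem 3). We determine the complexity of deciding whether a non-trivial solution exists (Theorem 4), and show that three literals cannot be lowered to two (Theorem 5). The constrained optimum is hard even to approximate (Theorems 6 and 7). All hardness results treat the formulas as part of the input.

After reviewing related work and notation, we give the algebraic characterization and then the universality constructions. We next turn to the decision problem and compare it with structural criteria. The last technical section concerns learning. Two longer arguments are in the Appendix.

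## 2 Related Work

Shalizi and Rinaldo [16] characterize the exponential families that are projective for all parameter values. Jaeger and Schulte give a syntactic class of MLNs with this property [7] and a representation theorem for general projective families [8]. The closest work to ours is [10], which treats individual weight vectors and identifies projective two-variable MLNs with Relational Block Models (RBMs). Weitkämper [17] relates RBMs to the strong independence principle. Chen et al. [5] bound the effect of domain size on non-projective MLNs. We know of no earlier study of the geometry or complexity of the set of projective weights for given formulas.

The criterion of [10] says that a conditional normalizing constant does not depend on what is conditioned on. This requirement also appears as self-normalization in Andreas et al. [2], and as the absence of side effects in Buchman and Poole [4]. For learning without the constraint, Kuželka and Kungurtsev [9] obtain algorithms that are polynomial in the domain size for fixed two-variable formulas, under an interiority condition on the data.

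Our universality theorem follows the pattern of Mnëv's theorem [13] and of its analogue for Nash equilibria [6]. Splitting polynomial equations into elementary steps is standard there and in $\exists\mathbb R$-hardness proofs [1,12]. The specific difficulty here is that every clause has its own free weight, so even copying a weight has to be forced by projectivity.

## 3 Background

**Basic Definitions.** We write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$. For polynomials $P_1,\dots,P_m$ in $d$ variables, $V(P_1,\dots,P_m)$ is their set of common zeros in $\mathbb R_{>0}^d$. We identify truth values with $0$ and $1$, and a real function of finitely many atoms with its unique multilinear polynomial.

**Templates and Types.** Vocabularies consist of unary and binary predicates. Formulas are built with $\wedge,\vee,\neg$ from atoms in the variables $x,y$. The expressions $x=y$ and $x\ne y$ are allowed and count as literals. A *template* is a list $\Phi=(\phi_1,\dots,\phi_d)$ of formulas. Weights $\theta\in\mathbb R^d$ turn it into an MLN,
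$$P^{(n)}_\theta(\omega)=\frac1{Z(n)}\exp\Big(\sum_p\theta_pN(\phi_p,\omega)\Big),$$
where $N(\phi_p,\omega)$ counts the true groundings of $\phi_p$ in a world $\omega$ of size $n$. We put $z_p=e^{\theta_p}$.

An *attribute* is a unary predicate or a loop $R(x,x)$. The atoms $R(x,y)$ and $R(y,x)$ are *edge atoms*. A *1-type* assigns truth values to the attributes of one element, and a *2-table* assigns truth values to the edge atoms. A *2-type* $ijl$ describes two distinct elements with 1-types $i,j$ and 2-table $l$. Exchanging $x$ and $y$ gives its *dual*. The number of 1-types is $u$.

**Projectivity.** An MLN is projective if, for all $m<n$, the marginal of $P^{(n)}_\theta$ on $m$ elements is $P^{(m)}_\theta$. Define
$$s_i=\prod_p z_p^{[i\models\phi_p(x,x)]},\qquad t_{ijl}=\prod_p z_p^{[ijl\models\phi_p(x,y)]+[ijl\models\phi_p(y,x)]},\qquad f_{ij}=\sum_l t_{ijl},$$
where the second product runs over the formulas containing both variables.

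**Theorem 1 (Malhotra and Serafini [10]).** *Given the 1-types of all elements, the 2-tables are independent, with probabilities $t_{ijl}/f_{ij}$. The MLN is projective if and only if all $f_{ij}$ are equal. In that case the 1-types are independent, with probabilities proportional to $s_i$.*

We write $\operatorname{Proj}(\Phi)\subseteq\mathbb R^d_{>0}$ for the set of $z$ at which the MLN is projective. It contains $\mathbf 1$, which gives the uniform distribution.

**Complexity Classes.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over $(\mathbb R,0,1,+,-,\times,<)$. Allowing terms of the form $\sum_{a\in\{0,1\}}T$ gives *$\Sigma$-terms* and the class $\exists\mathbb R^\Sigma$ [3]. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\mathbb R^\Sigma\subseteq\mathrm{PSPACE}$.

We use two complete problems. ETR-INV asks whether equations of the forms $a=1$, $a+b=c$ and $ab=1$ have a solution with all unknowns in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1]. Positive 1-in-3-SAT asks for an assignment that makes exactly one variable true in each of some given triples. It is NP-complete [15].

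## 4 Projective Weights: An Algebraic Characterization

Call a polynomial *admissible* if it has integer coefficients, vanishes at $\mathbf 1$, and has degree at most two in each variable.

**Lemma 1 (Necessity).** *For every template $\Phi$, the set $\operatorname{Proj}(\Phi)$ is the positive zero set of finitely many admissible polynomials.*

*Proof.* Take the polynomials $f_{ij}-f_{i'j'}$. Every exponent in $t_{ijl}$ is at most two, and $f_{ij}(\mathbf 1)$ is the number of 2-tables. ∎

**Lemma 2 (Sufficiency).** *If $P_1,\dots,P_m$ are admissible polynomials in $d$ variables, then $V(P_1,\dots,P_m)=\operatorname{Proj}(\Phi)$ for a template with $d$ formulas.*

*Proof.* Write $P_k=P_k^+-P_k^-$, where $P_k^\pm$ collect the positive and negative terms, and let $G=\sum_kP_k^-$. Take $\mu$ binary predicates with $4^\mu-2^\mu\ge2G(\mathbf 1)$, and enough unary predicates to have distinct 1-types $0,1,\dots,m$. Put
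$$H=2G+4^\mu-2G(\mathbf 1).$$
Each of $H,H+P_1,\dots,H+P_m$ is a sum of exactly $4^\mu$ monomials, counted with repetition, with all exponents at most two.

Each $\phi_p$ will be a disjunction of 2-types. Suppose a 2-type differs from its dual. Making $\phi_p$ true on none, one or both of them gives $z_p$ any exponent in $\{0,1,2\}$ in their common monomial $t_{ijl}$.

For $i<j$ we can therefore prescribe all $4^\mu$ monomials of $f_{ij}$. Set $f_{0k}=H+P_k$ for $k\in[m]$, and $f_{ij}=H$ for the other pairs $i<j$. For $i=j$ there are $(4^\mu-2^\mu)/2$ pairs of distinct dual 2-types. Give $G(\mathbf 1)$ of these pairs the monomials of $G$, and make all formulas false on the remaining 2-types. Then $f_{ii}=H$. All $f_{ij}$ agree exactly when all $P_k$ vanish. ∎

The two lemmas give the characterization.

**Theorem 2.** *A subset of $\mathbb R_{>0}^d$ equals $\operatorname{Proj}(\Phi)$ for some template with $d$ formulas if and only if it is the positive zero set of finitely many admissible polynomials.*

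## 5 Universality

The formulas in Lemma 2 are long, and the vocabulary is unrestricted. We now show that the same complexity arises in two narrow classes.

**Definition 1.** A template is *sparse* if every formula is a clause with at most three literals and at most one edge atom, and every binary predicate occurs in at most two clauses. A template of length $L$ is *explicit* if it has one binary predicate and at most $\log_2L$ unary predicates.

An explicit template has only polynomially many 2-types, so its RBM can be written out in full.

**Definition 2.** A template *realizes* $V\subseteq\mathbb R^d_{>0}$ if
$$\operatorname{Proj}(\Phi)=\{(z,Q(z)):z\in V\},$$
where the coordinates of $Q$ are rational functions over $\mathbb Q$ defined on $V$.

In that case $\operatorname{Proj}(\Phi)$ is homeomorphic to $V$, and the first $d$ weights determine the others.

Call a template *oriented* if every formula contains both variables, every binary predicate occurs only as $R(x,y)$, and every unary predicate occurs with only one of $x,y$. Let $v$ assign truth values to the unary atoms that occur, and let $r$ be a uniformly random assignment to the atoms $R(x,y)$. Evaluating $x=y$ as false, put
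$$F(v)=\mathbb E_r\prod_pz_p^{\phi_p(v,r)}.$$

**Lemma 3.** *For an oriented template, $\max f_{ij}/\min f_{ij}=(\max F/\min F)^2$. In particular, it is projective if and only if $F$ is constant.*

*Proof.* The formulas $\phi_p(x,y)$ share no atom with the formulas $\phi_p(y,x)$, apart from equality. With $\mu$ binary predicates this gives $f_{ij}=4^\mu F(v)F(v')$, and $(v,v')$ takes every value as $(i,j)$ varies. ∎

*Example 1.* For the formulas $A(x)\wedge R(x,y)$ and $A(x)\wedge\neg R(x,y)$, the function $F$ takes the values $1$ and $(z_1+z_2)/2$. The projective weights form the curve $e^{\theta_1}+e^{\theta_2}=2$.

An *elementary system* is a finite set of equations of the forms
$$c=ab\qquad\text{and}\qquad c=a+b-1$$
in positive unknowns, not necessarily distinct. It is *safe* if, in every solution, $a,b>\frac12$ in each additive equation.

**Lemma 4.** *Let $P_1,\dots,P_m\in\mathbb Z[z_1,\dots,z_d]$ vanish at $\mathbf 1$. There is a safe elementary system whose solutions are the points $(z,Q(z))$ with $z\in V(P_1,\dots,P_m)$, for a polynomial map $Q$ over $\mathbb Q$. If each $P_k$ has bounded degree and bounded sum of absolute coefficients, the system has size $O(d+m)$ and is computable in polynomial time.*

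*Proof.* An unknown $o$ with $o=o\cdot o$ represents $1$. Since $P_k(\mathbf 1)=0$, each non-zero $P_k$ has the form $\sum_{j\le K}M_j-\sum_{j\le K}M'_j$ for monomials $M_j,M'_j$. Compute these monomials by multiplicative equations.

For a new unknown $a$, the equation $c=a+a-1$ forces $a=(1+c)/2>\frac12$. Apply it $h$ times to each monomial $M$, where $2^h\ge2K$. This produces the value $1+2^{-h}(M-1)>1-2^{-h}$. Additive equations then produce
$$X=1+2^{-h}\sum_j(M_j-1),\qquad X'=1+2^{-h}\sum_j(M'_j-1).$$
For every positive $z$, all partial sums exceed $1-K2^{-h}\ge\frac12$. Finally, the equation $X=X'\cdot o$ says that $P_k(z)=0$. ∎

The next lemma is the main construction.

**Lemma 5.** *The solution set of a safe elementary system is realized by a sparse oriented template. It has linearly many clauses and is computable in polynomial time.*

*Proof.* We may use conjunctions as well as clauses, since negating a formula and its weight leaves the MLN unchanged. Write $\theta_a=\log a$ for each unknown $a$.

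*Rows.* For each equation $c=ab$, form the linear row $\theta_a+\theta_b-\theta_c=0$. For each equation $c=a+b-1$, take new real unknowns $\tau_1,\tau_2,\tau_3$ and form the three rows
$$\tau_1+\theta_c-\theta_b=0,\qquad\tau_2+\theta_c-\theta_a=0,\qquad\tau_3+\theta_a+\theta_b-\theta_c=0.\tag{1}$$
Each row gets its own unary atom $N(y)$. All other unary atoms will use $x$.

*Sets of atoms.* Suppose $\theta_a$ has $\nu$ signed occurrences in the rows. Take new atoms $U_1,\dots,U_{2\nu+2}$ and form the chain
$$S_1=\{U_1\},\quad S_2=\{U_1,U_2\},\quad\dots,\quad S_{2\nu+2}=\{U_{2\nu+1},U_{2\nu+2}\},\quad S_{2\nu+3}=\{U_{2\nu+2}\}.$$
For the $j$-th occurrence, add the atom of its row to $S_{2j-1}$ if the sign is positive, and to $S_{2j}$ otherwise.

For each additive equation, let $N_1,N_2,N_3$ be the atoms of its rows. Take new atoms $A,B$, which we call a *gate pair*, and form the sets $\{A,N_1\}$, $\{B,N_2\}$ and $\{A,B,N_3\}$.

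*Formulas.* The template consists of:

1. the clause $\bigvee S$ for each set $S$ above, with weight $\tau_S$;
2. the conjunction $\bigwedge T$, with weight $\rho_T$, for each set $T$ of at least two atoms that lies in some $S$ and is not a gate pair;
3. for each gate pair, the conjunctions $A\wedge R(x,y)$ and $B\wedge\neg R(x,y)$ for a new predicate $R$, with weights $\log\zeta$ and $\log\zeta'$.

A formula without $y$ has at most two literals. We add the disjunct $x=y$ to it if it is of the first kind, and the conjunct $x\neq y$ otherwise. All the required syntactic restrictions now hold.

*Verification.* For each gate pair put
$$e^\alpha=\frac{1+\zeta}2,\qquad e^\beta=\frac{1+\zeta'}2,\qquad e^\gamma=\frac{\zeta+\zeta'}2=e^\alpha+e^\beta-1.\tag{2}$$
Averaging over each edge atom separately gives
$$\log F=\sum_S\tau_S\Big(1-\prod_{U\in S}(1-U)\Big)+\sum_T\rho_T\prod_{U\in T}U+\sum_{\text{gate pairs}}\big(\alpha A+\beta B+(\gamma-\alpha-\beta)AB\big).$$
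By Lemma 3, projectivity means that all non-constant coefficients vanish. We go through them.

- The coefficient of a set $T$ from item 2 vanishes when $\rho_T=(-1)^{|T|}\sum_{S\supseteq T}\tau_S$. This determines $\rho_T$ and imposes nothing else.
- The coefficient of $U_j$ is $\tau_{S_j}+\tau_{S_{j+1}}$. So the weights along a chain alternate in sign. We identify $\theta_a$ with the first weight in the chain of $a$.
- Identify $\tau_1,\tau_2,\tau_3$ with the weights of the three sets of the corresponding gate pair. The coefficient of each atom $N$ is then the left side of its row.
- The coefficients of $A$, $B$ and $AB$ vanish when
$$\alpha=-\tau_1-\tau_3,\qquad\beta=-\tau_2-\tau_3,\qquad\gamma=-\tau_1-\tau_2-\tau_3.$$
Given (1), this says $(\alpha,\beta,\gamma)=(\theta_a,\theta_b,\theta_c)$. By (2), it is equivalent to $\zeta=2a-1$, $\zeta'=2b-1$ and $c=a+b-1$.

So projective weights yield a solution of the system. Conversely, a solution determines all exponentiated weights as rational functions, and safety makes $\zeta$ and $\zeta'$ positive. ∎

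**Lemma 6.** *The solution set of an elementary system is realized by an explicit oriented template, computable in polynomial time.*

*Proof.* For each unknown $a$ add unknowns $\bar a,a'$, and for each additive equation add an unknown $\kappa$. Impose $a\bar a=1$ and $a'\bar a=1$. Replace $c=ab$ by $ab'\bar c=1$. Replace $c=a+b-1$ by
$$\kappa a+\kappa b=2,\qquad\kappa c+\kappa=2.$$
The new unknowns are positive rational functions of the old ones. After writing $M=1$ as $M+M=2$, every equation has the form $M_k+M'_k=2$, where $M_k$ and $M'_k$ are products of distinct unknowns.

Add at least one copy of the equation $1+1=2$, stopping when the number of equations is a power of two, say $2^\lambda$. Index the equations by the complete conjunctions $k(x)$ of literals in $\lambda$ unary predicates. For each unknown $p$ take the formula
$$x\ne y\wedge\Big(\Big(R(x,y)\wedge\bigvee_{k:\,p\mid M_k}k(x)\Big)\vee\Big(\neg R(x,y)\wedge\bigvee_{k:\,p\mid M'_k}k(x)\Big)\Big).$$
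Each non-trivial equation is mentioned at least twice, so the length is at least $2^\lambda$. We have $F(k)=(M_k+M'_k)/2$, and $F=1$ on the added equations. Lemma 3 completes the proof. ∎

Combining Lemmas 4–6 gives the universality theorem.

**Theorem 3.** *Let $P_1,\dots,P_m$ be any integer polynomials that vanish at $\mathbf 1$. Then $V(P_1,\dots,P_m)$ is realized by a sparse template, and also by an explicit template.*

The condition at $\mathbf 1$ costs only one isolated point. For arbitrary $P_1,\dots,P_m$ with positive zero set $V$, add a *switch* $z_0$ and take the polynomials
$$(z_0-1)(z_0-2),\qquad(z_0-1)P_k\ \ (k\in[m]),\qquad(z_0-2)(z_p-1)\ \ (p\in[d]).\tag{3}$$
They vanish at $\mathbf 1$, and their positive zero set is $\{\mathbf 1\}\cup(\{2\}\times V)$.

**Corollary 1.** *For every positive real algebraic number $\xi$, some sparse template has exactly one non-zero projective weight vector, and $\log\xi$ is one of its entries. For every $m$, some sparse template with $O(m)$ clauses has exactly one such vector, and its entries include $2^m\log2$ and $2^{-m}\log2$.*

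*Proof.* Choose rationals $q<\xi<q'$ that separate $\xi$ from the other real roots of its minimal polynomial $P$. The equations $P(z_1)=0$ and $z_2=(z_1-q)(q'-z_1)$ have exactly one positive solution. For the second claim, start from $z_1=2$ and use $m$ squarings and $m$ square roots. In both cases clear denominators and apply (3) and Theorem 3. ∎

## 6 Deciding Whether Projective Weights Exist

The *existence problem* asks whether a given template satisfies $\operatorname{Proj}(\Phi)\ne\{\mathbf 1\}$.

**Theorem 4.** *The existence problem is $\exists\mathbb R^\Sigma$-complete. Restricted to sparse templates, or to explicit templates, it is $\exists\mathbb R$-complete.*

*Proof.* *Membership.* Arithmetize the formulas, and use $z^\phi=1+(z-1)\phi$ for $\phi\in\{0,1\}$. Then $\sum_{i,j,i',j'}(f_{ij}-f_{i'j'})^2$ is a $\Sigma$-term of polynomial length. This proves membership in $\exists\mathbb R^\Sigma$. For an explicit template, the sums can be written out.

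For a sparse template, summing over each edge atom separately writes $f_{ij}$ as a product of positive factors, each depending on at most four attribute atoms. So $\log f_{ij}$ has degree at most four in these atoms. It is therefore constant if and only if $f_{ij}$ has the same value on all assignments with at most four true atoms. These are polynomially many equations of polynomial length.

*Hardness.* Take an instance of ETR-INV. For each unknown $a$, add a new unknown $\tilde a$ and the equation
$$(2a-1)(2-a)=2(\tilde a-1)^2.$$
This is solvable exactly when $a\in[\frac12,2]$, and then $\tilde a\in[\frac14,\frac74]$. Apply (3), Lemma 4, and Lemma 5 or 6. The resulting template has non-zero projective weights exactly when the instance is solvable. Hardness for $\exists\mathbb R^\Sigma$ is proved in Appendix A.1. ∎

## 7 Comparison to Structural Characterizations of Projectivity

The condition of Jaeger and Schulte [7] can be read off the formulas, and it makes all weights projective. One might hope for a similar test of whether *some* non-zero weights are projective. By Theorem 4, no polynomial-time test covers three-literal clauses unless $\mathrm P=\exists\mathbb R$. We now give such a test for two-literal clauses.

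Call a formula *free* if it has only one variable, or if its value on pairs of distinct elements does not depend on attributes. Any weight on a free formula is projective when the other weights are zero.

Now consider a clause with at most two literals that is not free. Negate it, evaluate $x=y$ as false, and exchange $x$ and $y$ if needed. The result is of one of two kinds:

- *visible*: a conjunction of one or two attribute literals;
- *mixed*: a conjunction of one attribute literal and one literal on an atom $R(x,y)$.

For a function $g$ of the attribute atoms, let $g^*$ be $g$ with $x$ and $y$ exchanged. Put $\bar\phi=\phi+\phi^*$ for visible $\phi$, and $\ell_A=A(x)+A(y)$ for an attribute $A$. Let $A_p$ be the attribute of a mixed formula $p$.

**Definition 3.** A *witness* is a set $E$ of at most two mixed formulas such that:

1. the list of all $\bar\phi$, together with $\ell_{A_p}$ for $p\in E$, is linearly dependent modulo constants;
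2. if $E$ consists of two formulas with the same edge atom and different attribute atoms $U,W$, then the monomial $UW$ occurs in some $\bar\phi$.

**Theorem 5.** *A template of clauses with at most two literals has non-zero projective weights if and only if it has a free formula or a witness. This can be checked in polynomial time. When it holds, $\mathbf 1$ is not an isolated point of $\operatorname{Proj}(\Phi)$.*

*Proof.* A free formula gives a line of projective weights through $0$. So assume there is none. Summing over each edge atom separately gives
$$\log f=\sum_{p\text{ visible}}\theta_p\bar\phi_p+\sum_R(g_R+g_R^*),\qquad g_R=\log\big(e^{L_R^+}+e^{L_R^-}\big).\tag{4}$$
Here $L_R^+$ is the weighted sum of the attribute literals conjoined with $R(x,y)$, and $L_R^-$ is the same sum for $\neg R(x,y)$.

Let $E$ be a witness, and set the weights of the other mixed formulas to zero. Work modulo constants, and let $\mathcal W$ be the span of the list in condition 1. Each $g_R$ depends on at most two atoms. If a quadratic term $UW+(UW)^*$ arises, condition 2 puts it in $\mathcal W$. So (4) is a smooth map from the remaining weights into $\mathcal W$, and it vanishes at $0$.

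Its derivative at $0$ sends the coordinate vectors to the functions $\bar\phi_p$ and $\pm\frac12\ell_{A_p}$. The derivative is therefore onto and has a non-zero kernel. By the implicit function theorem, the zero set of the map contains a curve through $0$.

The converse is proved in Appendix A.2. Searching for a witness takes $O(d^2)$ rank computations on quadratic polynomials. ∎

In particular, two-literal clauses cannot realize the set $\{1,2\}$. The clause length in Theorem 3 is therefore optimal.

## 8 Maximum Likelihood Learning

The learning problem of [10] is to maximize the likelihood of an observed world over the projective weights of a template. We measure a weight vector by its *gain* over the uniform model,
$$\operatorname{gain}(\theta)=\log P_\theta^{(n)}(\omega)-\log P_0^{(n)}(\omega).$$
The input consists of the template and the world $\omega$, written out in full.

**Theorem 6.** *For sparse templates, and also for explicit templates, it is $\exists\mathbb R$-hard to distinguish between the following cases:*

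- *some projective weight vector has gain at least $n^2/4$;*
- *the only projective weight vector is $0$.*

*Proof.* Use the elementary system from the proof of Theorem 4. Add the safe equation $z_0=a+a-1$ for a new unknown $a$, and call it the *marked* equation. If the ETR-INV instance is unsolvable, the second case holds. Otherwise there are projective weights with $z_0=2$.

These weights satisfy $\|\theta\|_1\le Cd$, where $d$ is the number of formulas and $C$ is an absolute constant. Indeed, the original unknowns lie in $[\frac14,2]$, and the polynomials have finitely many forms up to renaming. By compactness, all auxiliary unknowns, and the numbers $\zeta,\zeta'$ of Lemma 5, lie between two positive constants. Each weight is a signed sum of boundedly many of their logarithms.

In the world $\omega$, all elements have the same 1-type.

- In the sparse case, let $A$ and $R$ belong to the gate pair of the marked equation. Every element satisfies $A$ and no other unary predicate.
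- In the explicit case, every element satisfies the conjunction that indexes $\kappa z_0+\kappa=2$.

Let $R$ hold on all pairs of distinct elements, and let all other binary ground atoms be false.

Given these 1-types, the edge atoms are independent. Those of $R$ are true with probability $2/3$, and any others with probability $1/2$. The numbers $\log s_i$ differ by at most $\|\theta\|_1$, so every 1-type has probability at least $e^{-Cd}/u$. Hence
$$\operatorname{gain}(\theta)\ge n(n-1)\log\tfrac43-nCd.$$
This is at least $n^2/4$ once $n\ge30(Cd+1)$, so a world of polynomial size suffices. ∎

Unless $\mathrm P=\exists\mathbb R$, the optimal gain therefore cannot be approximated in polynomial time within any factor. Nor can the optimal log-likelihood be approximated with additive error below $n^2/8$.

The explicit instances isolate the source of the difficulty. For them,
$$Z(n)=\Big(\sum_i\big(2F(i)\big)^{n-1}\Big)^n$$
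at all weights, and the sum has polynomially many terms. So the unconstrained log-likelihood is a concave function with a short closed form. The maximum likelihood RBM is also obtained by counting [10]. The hardness comes from requiring projectivity while keeping the given formulas.

A numerical method would enforce the equations only approximately. Call weights *$\varepsilon$-balanced* if $\max f_{ij}\le e^\varepsilon\min f_{ij}$. A small constant tolerance does not remove the hardness.

**Theorem 7.** *For every $\delta\in(0,\frac14)$ there is $\varepsilon>0$ such that, for sparse templates, it is NP-hard to distinguish between the following cases:*

- *some projective weight vector has gain at least $n^2/4$;*
- *every $\varepsilon$-balanced weight vector has gain at most $\delta n^2$.*

*Proof.* Take an instance of positive 1-in-3-SAT. Use one unknown per variable, and a switch $z_0$. For each triple impose $abc=z_0$, using two multiplicative equations.

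Give each occurrence of a variable or of the switch its own copy. For each copy $a$, take new unknowns $q,q'$ and impose
$$q=a\cdot a,\qquad q'=a+a-1,\qquad q=q'+a-1.\tag{5}$$
These equations force $a\in\{1,2\}$. Tie $a$ to the next copy $a'$ of the same unknown by $q=aa'$. Add the marked equation for one copy of the switch.

The system is safe, and every unknown occurs a bounded number of times. It has a solution with $z_0=2$ exactly when the instance is satisfiable. Apply Lemma 5 and use the world from Theorem 6. For a satisfiable instance, the gain bound follows as before.

Now let the instance be unsatisfiable and let the weights be $\varepsilon$-balanced. All constants implied below are absolute. By Lemma 3, the coefficients of $\log F$ of degrees one and two have absolute value at most $2\varepsilon$. The chains have bounded length, so the verification in Lemma 5 gives two facts:

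- each multiplicative equation holds up to a factor $e^{O(\varepsilon)}$;
- for each additive equation, the numbers $\alpha,\beta,\gamma$ in (2) are within $O(\varepsilon)$ of $\theta_a,\theta_b,\theta_c$.

Applied to (5), these facts give $a^2\le3ae^{O(\varepsilon)}$. So $a\le4$ for small $\varepsilon$, and then $a^2-3a+2=O(\varepsilon)$. Thus every copy is within $O(\varepsilon)$ of $1$ or $2$.

Round each copy. For small $\varepsilon$, consecutive copies round to the same value, and every equation $abc=z_0$ then holds exactly. Since the instance is unsatisfiable, the switch rounds to $1$. The marked equation then gives $\zeta=1+O(\varepsilon)$ for its gate pair.

The probability of $\omega$ is at most its conditional probability given the 1-types. Therefore
$$\operatorname{gain}(\theta)\le n(n-1)\log\frac{2\zeta}{1+\zeta}+n\log u\le O(\varepsilon)n^2+n\log u.$$
Choose $\varepsilon$ so that the first term is at most $\delta n^2/2$, and enlarge $n$ to at least $2\delta^{-1}\log u$. ∎

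## 9 Conclusion

The projectivity criterion for two-variable MLNs has no hidden simpler form. Apart from the degree bound and the trivial solution, it can be any system of integer polynomial equations. Three-literal clauses already make it universal, and they make the associated learning problem hard to approximate. This adds a computational reason to the statistical ones in [10] for learning an RBM directly when the number of types is moderate.

Two questions remain open. Theorem 5 settles only the existence problem for two-literal clauses, and we do not know the complexity of their learning problem. We also do not know whether the existence problem for unrestricted three-literal clauses is $\exists\mathbb R^\Sigma$-hard.

## Appendix

### A.1: Theorem 4 [Hardness for $\exists\mathbb R^\Sigma$]

We first normalize a given sentence.

1. Name each $\Sigma$-term occurring in a comparison by a new unknown, with a defining equation.
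2. Convert the remaining summation-free part into a conjunction of polynomial equations in the standard way [12].
3. Write each real unknown as a difference of two positive ones, and apply (3).
4. Replace repeated occurrences of an unknown by new copies, tied by equations $z-z'=0$.

We obtain $\Sigma$-terms $T_1,\dots,T_m$ that vanish at $\mathbf 1$, each containing every unknown at most once. They have a common positive zero other than $\mathbf 1$ exactly when the sentence is true.

Next we expand each $T_k$ over its parse trees, a standard device in algebraic complexity [11]. Let a string $r$ have one bit for each $+$ or $-$ node, selecting a child, and one bit for each summation node, giving the value of its index. A node is *live* if every $+$ or $-$ node above it selects the branch containing it.

Put $\sigma_k(r)=0$ if some node that is not live has bit $1$, or if some live constant or summation index has value $0$. Otherwise put $\sigma_k(r)=(-1)^j$, where $j$ live subtraction nodes select their right child. Put $\chi_{kp}(r)=1$ if $z_p$ labels a live leaf, and $\chi_{kp}(r)=0$ otherwise. Induction on the term gives
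$$T_k(z)=\sum_r\sigma_k(r)\prod_pz_p^{\chi_{kp}(r)}.$$
Pad the strings to a common length $\mu$, with $\sigma_k=0$ unless the padding is zero. The conditions $\chi_{kp}=1$ and $\sigma_k=\pm1$ have Boolean formulas of polynomial size, since parity does.

Choose the least $\lambda$ with $2^\lambda>m$. Let $\lambda$ unary atoms at $x$ encode an integer $v$. Let $\lambda+\mu$ atoms $R(x,y)$ encode a pair $(k,r)$. The formula $\phi_p$ states that
$$x\ne y,\qquad k\in[m],\qquad\chi_{kp}(r)=1,\qquad\sigma_k(r)=\begin{cases}+1&\text{if }k=v,\\-1&\text{if }k\ne v.\end{cases}$$
This template is oriented and has polynomial length. For $v\notin[m]$ we have $F(v)=F(0)$. For $v\in[m]$, only the terms with $k=v$ differ, so
$$2^{\lambda+\mu}\big(F(v)-F(0)\big)=\sum_r\sigma_v(r)\Big(\prod_pz_p^{\chi_{vp}(r)}-1\Big)=T_v(z)-T_v(\mathbf 1)=T_v(z).$$
By Lemma 3, $\operatorname{Proj}(\Phi)$ is the set of common positive zeros of $T_1,\dots,T_m$. ∎

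### A.2: Theorem 5 [Necessity]

We need one fact from linear algebra.

**Lemma 7.** *Let $\mathcal L\subseteq\mathbb R^m$ be spanned by vectors with at most two non-zero coordinates. If $\mathcal L$ contains a non-zero vector supported in $X\subseteq[m]$, then it contains a non-zero vector supported on at most two coordinates of $X$.*

*Proof.* Fix $j\notin X$. If some generator is non-zero at $j$, use it to eliminate coordinate $j$ from the other generators, and then discard it. The resulting vectors span $\{\lambda\in\mathcal L:\lambda_j=0\}$, and each still has at most two non-zero coordinates. Repeat for all $j\notin X$. ∎

Suppose there is no free formula and some $\theta\ne0$ makes (4) constant. A witness for a sublist of the formulas is a witness for the whole list, so we may assume that all weights are non-zero. If there is no mixed formula, then $E=\emptyset$ is a witness. Assume, for a contradiction, that there is a mixed formula but no witness.

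Write $g_R=L_R^-+\log(1+e^{L_R^+-L_R^-})$. The function $t\mapsto\log(1+e^t)$ is strictly convex, so its second differences with non-zero steps are non-zero. This gives:

$(\ast)$ If distinct attribute atoms $U,W$ each occur in exactly one mixed formula on $R(x,y)$, then $UW$ has a non-zero coefficient in $g_R$.

*Step 1: each attribute occurs in at most one mixed formula.* Two mixed formulas with the same attribute $A$ satisfy condition 1 of Definition 3, so they must violate condition 2. They therefore have the same edge atom $R(x,y)$, their attribute atoms are $A(x)$ and $A(y)$, and $A(x)A(y)$ occurs in no $\bar\phi$. This applies to every such pair, so no third mixed formula contains $A$.

By $(\ast)$, the monomial $A(x)A(y)$ has a non-zero coefficient in $g_R$. It has the same coefficient in $g_R^*$, and it occurs in no other term of (4). This contradicts the constancy of (4).

*Step 2: condition 2 holds for every $E$.* Take two mixed formulas on $R(x,y)$, with attribute atoms $U$ and $W$. By Step 1, $g_R$ is the only one of the functions $g_{R'},g_{R'}^*$ that depends on $U$. By $(\ast)$ it contains $UW$, so some $\bar\phi$ must contain $UW$ to cancel it.

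*Step 3: condition 1 holds for some $E$.* For a visible formula on two atoms $U,W$, the quadratic part of $\bar\phi$ is $\pm(UW+(UW)^*)$. Group these formulas by their quadratic part up to sign, and choose one representative from each group. From every other member, add or subtract the representative so as to cancel the quadratic part.

Modulo constants, each resulting function is a combination of at most two of the $\ell_A$. The same holds for $\bar\phi$ when $\phi$ has one literal. Let $\mathcal L$ be the span of all these functions, in the coordinates $\ell_A$. Modulo constants, $\mathcal L$ lies in the span of the $\bar\phi$, and
$$\sum_{p\text{ visible}}\theta_p\bar\phi_p=\sum_{p\text{ representative}}c_p\bar\phi_p+\sum_A\lambda_A\ell_A\qquad\text{for some reals }c_p\text{ and some }\lambda\in\mathcal L.$$

Fix an attribute $A$, and let $\Delta$ denote the change in a function when $A(x)$ goes from $0$ to $1$. Suppose a representative $\bar\phi_p$ depends on $A(x)$. Then $\Delta\bar\phi_p$ is a multiple of $W$, $1-W$ or $1-2W$ for a single other atom $W$. The last form arises only for $W=A(y)$. Different representatives give different atoms $W$.

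We can therefore give the other atoms independent random values, with means in $\{0,\frac12,1\}$, so that $\mathbb E\,\Delta\bar\phi_p=0$ for every representative. Applying $\mathbb E\,\Delta$ to (4) gives
$$\lambda_A=-\,\mathbb E\,\Delta\sum_R(g_R+g_R^*).$$
If $A$ occurs in no mixed formula, the right side is zero. Otherwise, by Step 1, exactly one of the functions $g_R,g_R^*$ depends on $A(x)$. Changing $A(x)$ multiplies one of its two exponentials by a fixed factor other than $1$. So the change is non-zero, and its sign does not depend on the other atoms. Hence $\lambda_A\neq0$.

Thus $\lambda$ is a non-zero vector of $\mathcal L$ supported on the attributes of mixed formulas. By Lemma 7, some non-zero vector of $\mathcal L$ is supported on at most two of these attributes. Their mixed formulas satisfy condition 1, and by Step 2 they form a witness. This is the required contradiction. ∎
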